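# A sharp gap theorem for collapsibility in recursive graphical models of contingency tables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two recursive models are fitted by maximum likelihood to a contingency table with positive cells, and both fits are summed onto a given set of variables. We show that the two margins agree for every table exactly when sequential node removal reduces the models to Markov equivalent graphs. Otherwise their worst-case total variation distance is at least $1/(3\sqrt3)$, however large the graphs are, and this constant is best possible. When every variable has at least $r$ levels, the best constant is $1-\Theta(r^{-1/2})$. It is exactly $1-1/r$ if one model comes from the other by deleting nodes or by deleting or reversing arrows.

*Some key words:* Approximate collapsibility; Lower bound; Markov equivalence; Maximum likelihood estimation; Node removal; Total variation distance.

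## 1 INTRODUCTION

When only a few variables of a large contingency table are of interest, one would like to obtain their fitted margin from a smaller model. Collapsibility, in the sense that fitting commutes with marginalization, tells us when this can be done. It was characterized for log-linear models by Asmussen and Edwards (1983) and studied further by Frydenberg (1990) and Madigan and Mosurski (1990).

For recursive models, Kim and Kim (2004) gave a graphical condition for a node to be removable. They also showed that a set of nodes is removable only if its members can be removed one at a time. Xie and Geng (2009) related this property, which they call estimate collapsibility, to two other kinds of collapsibility. The smallest set onto which a model can be collapsed is now described by convex hulls in the graph (Heng, Sun and Guo 2026; Deng et al. 2026). Guo, Perković and Rotnitzky (2023) determine which variables can be dropped without loss of efficiency in estimating an interventional mean. For a network with given probabilities, Choi, Chan and Darwiche (2005) give upper bounds on the error caused by deleting arrows.

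These results leave two ways in which node removal might be improved upon. First, the smaller model need not be an induced subgraph: a graph with other arrows might give the same margin. Second, we might accept a small error. A non-removable node far from the variables of interest acts on them through many conditional probabilities, so its effect might be small for every table.

We show that neither gives any improvement. After node removal, two models are either Markov equivalent or separated by a distance that does not depend on their size, and we find that distance exactly for binary variables. To our knowledge, no lower bound of this kind has been given before, even for induced subgraphs.

There are five sections. Section 2 fixes notation. Section 3 states the main result, Theorem 3.2, with two examples showing that it is sharp. Section 4 applies it to collapsing over a set of variables and to the moral graph, and Section 5 contains closing remarks. The longer proofs are in the appendices.

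## 2 TERMINOLOGY AND NOTATION

Let $V$ index a finite set of categorical variables $X_v$, each with at least $r\ge2$ levels. A *table* is a distribution $q$ of $X_V$ with every cell positive, regarded as the observed relative frequencies. By continuity, the suprema below are unchanged if we admit only tables of integer counts.

A recursive model is given by a directed acyclic graph (DAG) $\mathcal G$ with node set $V(\mathcal G)\subseteq V$. We write $pa(v)$ for the parents of $v$, and $fa(v)=pa(v)\cup\{v\}$. A node without children is *terminal*. An *immorality* with *centre* $v$ is a configuration $y\to v\leftarrow y'$ in which $y$ and $y'$ are not adjacent. The subgraph induced on $S\cap V(\mathcal G)$ is $\mathcal G_S$, and $\mathcal G_{(v)}$ is $\mathcal G$ with $v$ deleted.

We write $\mathcal G\sim\mathcal H$, and call the DAGs *equivalent*, if they have the same nodes, adjacencies and immoralities. Then $\mathcal G_S\sim\mathcal H_S$ for every $S$.

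The maximum likelihood estimate under $\mathcal G$, or the *fit*, is
$$\widehat P_{\mathcal G}(x)=\prod_{v\in V(\mathcal G)}q(x_v\mid x_{pa(v)}).\tag{1}$$
Equivalent DAGs define the same model (Verma and Pearl 1990), so they have the same fit.

We call $v$ *removable* from $\mathcal G$ if it is terminal in some DAG equivalent to $\mathcal G$. This is the graphical condition of Kim and Kim (2004, Theorem 3.2); see Appendix A. Summing (1) over a terminal node shows that, for removable $v$,
$$\sum_{x_v}\widehat P_{\mathcal G}(x)=\widehat P_{\mathcal G_{(v)}}(x_{V(\mathcal G)\setminus\{v\}}).\tag{2}$$

Total variation distance is $\|p-p'\|=\frac12\sum_x|p(x)-p'(x)|$. For $B\subseteq V(\mathcal G)\cap V(\mathcal H)$, let $\widehat P^B_{\mathcal G}$ be the margin of the fit on $B$, and put
$$\Delta_B(\mathcal G,\mathcal H)=\sup_q\big\|\widehat P^B_{\mathcal G}-\widehat P^B_{\mathcal H}\big\|.$$

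## 3 THE GAP BETWEEN TWO FITTED MARGINS

**Definition 3.1.** *A DAG is $B$-reduced if all its removable nodes lie in $B$. A $B$-core of $\mathcal G$ is obtained by deleting removable nodes outside $B$, one after another, until the graph is $B$-reduced.*

*Two DAGs $\mathcal G,\mathcal H$ are crossed if, for some $S\subseteq V(\mathcal G)\cap V(\mathcal H)$, the graphs $\mathcal G_S$ and $\mathcal H_S$ are equivalent to two different directed paths with the same first node and the same last node.*

Two such paths have equally many edges, but not the same edges. Hence $\mathcal G$ and $\mathcal H$ are not crossed if one is obtained from the other by deleting nodes and deleting or reversing arrows. If two DAGs are not crossed, neither are their induced subgraphs.

For a distribution $\mu$ on the cyclic group $\mathbb Z_r$, let $\check\mu(t)=\mu(-t)$, and let $*$ denote convolution. Define
$$\gamma_r=\max_\mu\|\mu-\mu*\check\mu*\mu\|.$$
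We check in Appendix B that
$$\gamma_2=\frac1{3\sqrt3},\qquad 1-\frac4{\sqrt r}\le\gamma_r\le1-\frac1r.\tag{3}$$

**Theorem 3.2.** *Suppose that every variable has at least $r\geq 2$ levels. Let $\mathcal G$ and $\mathcal H$ be recursive models whose node sets contain $B$, and let $\mathcal K$ and $\mathcal L$ be $B$-cores of them.*

*(i) If $\mathcal K\sim\mathcal L$, then $\Delta_B(\mathcal G,\mathcal H)=0$.*

*(ii) If $\mathcal K\not\sim\mathcal L$, then $\Delta_B(\mathcal G,\mathcal H)\ge\gamma_r$.*

*(iii) If $\mathcal K\not\sim\mathcal L$ and they are not crossed, then $\Delta_B(\mathcal G,\mathcal H)\ge1-1/r$.*

**Proof:** See Appendix B.

We may always take $r=2$, so $\Delta_B$ never lies strictly between $0$ and $1/(3\sqrt3)\approx0.192$. Which side of this gap a pair falls on can be read from the graphs in polynomial time. Taking $\mathcal H=\mathcal G$ recovers the uniqueness of the core, which is the minimal collapsible subgraph of Xie and Geng (2009) and Deng et al. (2026).

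The first example shows that (iii) is sharp. The second shows that a wrong graph can partly make up for a missing arrow, so that (ii) needs a smaller constant.

**Example 3.3.** Let $\mathcal G$ be $1\to2\to3$, with $B=\{1,3\}$ and $\mathcal H=\mathcal G_B$. Let $X_2$ have exactly $r$ levels, with frequencies $\pi_i$. The two margins are
$$\sum_i\pi_i\,q(x_1\mid i)\,q(x_3\mid i)\quad\text{and}\quad\sum_{i,j}\pi_i\pi_j\,q(x_1\mid i)\,q(x_3\mid j).$$
Both dominate $\sum_i\pi_i^2q(x_1\mid i)q(x_3\mid i)$, whose total mass is $\sum_i\pi_i^2\ge1/r$. Node 2 is not removable, so with (iii) we get $\Delta_B=1-1/r$. □

**Example 3.4.** Let $B=\{1,4\}$ and
$$\mathcal G:\ 1\to2\to3\to4,\qquad\qquad\mathcal H:\ 1\to3\to2\to4.$$
These graphs are $B$-reduced, inequivalent and crossed. We show in Appendix B that $\Delta_B=1/(3\sqrt3)$ for binary variables. If all four variables have exactly $r$ levels, then $\Delta_B\le1-1/(50\sqrt r)$. □

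Theorem 3.2, (3) and Example 3.4 together give the following.

**Theorem 3.5.** *Let $c_r$ be the infimum of the positive values of $\Delta_B(\mathcal G,\mathcal H)$, over all $\mathcal G,\mathcal H,B$ on variables with at least $r$ levels. Then*
$$c_2=\frac1{3\sqrt3}\qquad\text{and}\qquad1-\frac4{\sqrt r}\le c_r\le1-\frac1{50\sqrt r}.$$

## 4 COLLAPSING OVER A SET OF VARIABLES AND THE MORAL GRAPH

The variables still have at least $r$ levels. A set $A$ is *sequentially removable* if its nodes can be deleted in some order, each being removable at its turn. The first result is a sharp quantitative form of Theorem 4.4 of Kim and Kim (2004), which our proofs do not use.

**Theorem 4.1.** *Let $A\subseteq V(\mathcal G)$ and $B=V(\mathcal G)\setminus A$. If $A$ is sequentially removable, then $\Delta_B(\mathcal G,\mathcal G_B)=0$. Otherwise $\Delta_B(\mathcal G,\mathcal G_B)\ge1-1/r$.*

**Proof:** The first claim follows from (2). In the second case a core of $\mathcal G$ has a node outside $B$, while $\mathcal G_B$ is its own core. The two are not crossed, so Theorem 3.2 (iii) applies. □

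Next we show that the core cannot be simplified, even approximately.

**Theorem 4.2.** *Let $\mathcal K$ be the $B$-core of $\mathcal G$.*

*(i) Any recursive model $\mathcal H$ with $\Delta_B(\mathcal G,\mathcal H)<c_r$ has an induced subgraph equivalent to $\mathcal K$. In particular, it has at least as many nodes and arrows as $\mathcal K$.*

*(ii) Let $v\in V(\mathcal K)\setminus B$, and let $F(q)$ be any distribution of $X_B$ that depends only on the table collapsed over $v$. Then $\sup_q\|\widehat P^B_{\mathcal G}-F(q)\|\ge\frac12(1-1/r)$.*

**Proof:** In (i) we have $\Delta_B(\mathcal G,\mathcal H)=0$, so the core of $\mathcal H$ is equivalent to $\mathcal K$.

For (ii), Theorem 3.2 (iii) gives $\Delta_B(\mathcal G,\mathcal G_{(v)})\ge1-1/r$. Given $q$, form $q'$ by replacing $X_v$ with an independent uniform variable. Then $F(q')=F(q)$, and the $B$-margin of $\mathcal G$ fitted to $q'$ equals that of $\mathcal G_{(v)}$ fitted to $q$. The triangle inequality completes the proof. □

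Kim and Kim noted that collapsibility cannot be decided from the moral graph. Fitting the moral graph in place of $\mathcal G$ can also change the margin greatly.

**Theorem 4.3.** *Suppose that the $B$-core of $\mathcal G$ contains an immorality. Let $F(q)$ be any distribution of $X_B$ whose one-way margins are the observed ones, such as the fitted margin of the log-linear model of the moral graph. Then $\sup_q\|\widehat P^B_{\mathcal G}-F(q)\|\ge1-1/r$.*

**Proof:** See Appendix B.

## 5 CONCLUDING REMARKS

Node removal and Markov equivalence generate all identities between the fitted margins of two recursive models on a common set. This remains true if any error below $1/(3\sqrt3)$ is tolerated. For induced subgraphs, the criterion of Kim and Kim stays necessary under any tolerance below $1-1/r$.

Like the definition of collapsibility, these statements range over all tables. The tables in our proofs have some very small cells and need not fit either model. The bounds therefore do not rule out a good approximation for a particular data set. We have not determined $c_r$ exactly for $r\ge3$, and we do not know whether pairs of undirected graphical models have a similar gap.

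## APPENDIX A: Markov equivalence and compelled arrows

A node $v$ is removable if and only if

(A1) any two non-adjacent neighbours of $v$ form an immorality with centre $v$, and

(A2) $v$ is not one of the two parents in any immorality.

Indeed, these conditions hold for a terminal node and are invariant under equivalence. Conversely, if they hold, directing every edge at $v$ towards $v$ gives an equivalent DAG. Together they restate condition (ii) in Theorem 3.2 of Kim and Kim (2004).

An arrow of $\mathcal G$ is *compelled* if it occurs in every equivalent DAG. We use two published results.

**Theorem A.1** (Chickering 1995, Lemma 1). *If $pa(t)=fa(u)$, then reversing $u\to t$ gives an equivalent DAG.*

**Theorem A.2** (Meek 1995, Theorems 2 and 3). *Every compelled arrow of $\mathcal G$ is eventually marked if we repeatedly mark arrows $u\to v$ of $\mathcal G$ that satisfy one of the following.*

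*(R0) The arrow belongs to an immorality.*

*(R1) Some $z\to u$ is marked, and $z$ is not adjacent to $v$.*

*(R2) Some $u\to a$ and $a\to v$ are marked.*

*(R3) There is an immorality $y\to v\leftarrow y'$ such that $u$ is adjacent to $y$ and $y'$ but is not a child of both.*

**Lemma A.3.** *Let $\mathcal G$ be $B$-reduced, let $w$ be terminal, and let $u\to w$ be an arrow that is not compelled. Then some induced subgraph $\mathcal G_S$ is equivalent to a directed path $w\to u\to\cdots\to b$ with $b\in B$. Possibly $b=u$.*

**Proof:** Among the DAGs equivalent to $\mathcal G$ that contain $w\to u$, choose one, $\mathcal G'$, in which $u$ has the fewest children. We work in $\mathcal G'$ and fix an ordering in which parents precede children. Let $N$ be the set of neighbours of $w$. Since $w$ satisfies (A1), each child of $w$ is adjacent to all other members of $N$.

Consider the directed paths from $u$ that contain no node of $N$ other than $u$, including the path of length zero. Let $b$ be the latest node reached by one of them. Any child $t$ of $b$ must lie in $N$, and $w\to t$ by acyclicity. We claim that $b$ has no children.

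If $b\ne u$, then $b\notin N$. A child $t$ would give an immorality $w\to t\leftarrow b$, contrary to (A2).

If $b=u$, suppose that $t$ is the earliest child of $u$. Both $u$ and $t$ are children of $w$. By (A2), every parent of $u$ or $t$, other than $w$, lies in $N$.

- A parent $y\neq u,w$ of $t$ is therefore adjacent to $u$. We have $y\to u$, since otherwise $y$ would be an earlier child of $u$.
- A parent $y\ne w$ of $u$ is adjacent to $t$, and $y\to t$ by acyclicity.

Thus $pa(t)=fa(u)$. By Theorem A.1 we may reverse $u\to t$, contradicting the choice of $\mathcal G'$.

So $b$ is terminal in $\mathcal G'$, and hence $b\in B$. Take a shortest path of the above kind from $u$ to $b$, and put $w$ in front of it. The result has no chords, and its node set is the required $S$. □

## APPENDIX B: Proofs of the theorems and of Example 3.4

### Preliminaries

For lower bounds we may assume that every variable takes values in $\mathbb Z_r$. To see this, split the levels of each variable into $r$ nonempty groups. Spread each cell of a table on $\mathbb Z_r^V$ uniformly over the corresponding cells of the larger table. By (1), every fit is spread in the same way, so distances are preserved.

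Let $D_B(\mathcal G,\mathcal H)$ be the supremum, over tables and linear forms $\ell=\sum_{v\in B}\lambda_vX_v$ with $\lambda_v\in\mathbb Z_r$, of the distance between the laws of $\ell$ under the two fits. Then $D_B\le\Delta_B$. Also, $D_B$ increases with $B$, and it is unchanged when a graph is replaced by an equivalent graph or by its $B$-core.

An *error of size $\delta$* is a variable that takes every value of $\mathbb Z_r$ with positive probability and is nonzero with probability at most $\delta$. Newly introduced errors are independent of everything else. If $\xi$ is a fixed error and $e$ is an independent error of size $\delta$, then
$$\Pr(\xi=t\mid\xi+e=t)\to1\quad\text{as }\delta\to0,\text{ for every }t.\tag{B.1}$$

**Lemma B.1.** *(i) For $S\subseteq V$, we have $D_{B\cap S}(\mathcal G_S,\mathcal H_S)\le D_B(\mathcal G,\mathcal H)$.*

*(ii) Suppose that $w\in B$ is terminal in both graphs and has the same parent set $P$ in each. Put $B'=(B\setminus\{w\})\cup P$. Then $D_{B'}(\mathcal G_{(w)},\mathcal H_{(w)})\le D_B(\mathcal G,\mathcal H)$.*

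**Proof:** For (i), make the variables outside $S$ independent and uniform, as Kim and Kim do in their proof of Theorem 3.2. The fit of $\mathcal G$ is then the product of the fit of $\mathcal G_S$ and a uniform distribution, and likewise for $\mathcal H$.

For (ii), write a linear form on $B'$ as $\ell=\ell_1(X_{B\setminus\{w\}})+\ell_2(X_P)$. Given a table for the other variables, set $X_w=\ell_2(X_P)+e$, where $e$ is an error of size $\delta$. Under either fit, $\ell_1+X_w$ has the law of $\ell+e$. Let $\delta\to0$. □

### Exposed arrows

Call an arrow $u\to v$ of $\mathcal G$ *exposed* if, for every $\varepsilon>0$, there is a table such that:

(a) in the table, $X_v$ is independent of $\big(X_u-X_v,\ X_{V\setminus\{u,v\}}\big)$;

(b) $q(X_v\ne0)\le\varepsilon$;

(c) under the fit of $\mathcal G$, the law of $X_v$ is within $\varepsilon$ of uniform.

For such a table, the observed and fitted laws of $X_v$ are at distance at least $1-1/r-2\varepsilon$.

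**Lemma B.2.** *An arrow $u\to v$ is exposed in each of the following cases.*

*(E1) There is a set $S$ with $u\in S\subseteq pa(v)$ and $S\not\subseteq fa(s)$ for all $s\in S$.*

*(E2) Some $z\to u$ is exposed, and $z\notin pa(v)$.*

*(E3) Some $u\to a$ is exposed, and $a\in pa(v)$.*

*Consequently, every compelled arrow is exposed. Moreover, the centre of an immorality and each of its descendants has an exposed incoming arrow.*

**Proof:** Order the nodes so that parents precede children. Each table below is a bijective image of variables with a positive joint law, so its cells are positive.

*(E1).* We use a noisy version of the familiar parity distribution. Let all variables except $X_u,X_v$ be independent and uniform. With errors $\xi$ and $e$ of sizes $\varepsilon$ and $\delta$, put
$$X_v=\xi,\qquad X_u=\xi+e-\sum_{s\in S\setminus\{u\}}X_s.$$
Then (a) and (b) hold. For $s\in S$, the set $fa(s)$ omits $v$ and some member of $S$, so $X_{fa(s)}$ is uniform. The nodes outside $S\cup\{v\}$ are uniform and independent of all the rest. Hence the variables preceding $v$ are jointly uniform under the fit.

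The factor of $v$ in (1) is the law of $\xi$ given $\xi+e=\sum_{s\in S}X_s$. By (B.1), $X_v$ equals this uniform sum with fitted probability tending to 1 as $\delta\to0$. This gives (c).

*(E2).* Take a table exposing $z\to u$ with parameter $\delta$, and call its $u$-coordinate $e$. With a new error $\xi$ of size $\varepsilon$, redefine
$$X_u=e+\xi,\qquad X_v=\xi.$$
Then (a) and (b) hold. The factors before $u$ are unchanged, and the factor of $u$ is convolved with the law of $\xi$. So the fitted law of $X_u$ is still within $\delta$ of uniform.

Since $z\notin pa(v)$, property (a) of the old table shows that $e$ is independent of $X_{pa(v)\setminus\{u\}}$. The factor of $v$ is therefore the law of $\xi$ given $\xi+e=X_u$. Now (B.1) gives (c) for small $\delta$.

*(E3).* Take a table exposing $u\to a$ with parameter $\varepsilon/2$, and call its $a$-coordinate $\xi$. With a new error $e$ of size $\delta$, redefine
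$$X_a=X_u-\xi+e,\qquad X_v=\xi.$$
Property (b) is clear. Property (a) is inherited from the old table, because $X_u-X_v$ and $X_a$ are functions of $X_u-\xi$ and $e$.

The factors before $a$ are unchanged, $u\in pa(a)$, and $X_u-X_a=\xi-e$. Thus the fitted law of $X_u-X_a$ is the old fitted law of the $a$-coordinate, convolved with the law of $-e$. It is within $\varepsilon/2$ of uniform.

The old table is positive, so the frequency of each configuration of $X_{pa(v)}$ stays bounded away from zero as $\delta\to0$. Given any such configuration, $X_v=X_u-X_a$ with probability tending to 1. This gives (c).

For the consequences, (E1) covers rule (R0), with $S$ the two parents in the immorality. It covers (R3) with $S=\{y,u,y'\}$. Rules (R1) and (R2) are covered by (E2) and (E3). Theorem A.2 now shows that compelled arrows are exposed.

Finally, suppose that $z\to a$ is exposed and $a\to t$. If $z\notin pa(t)$, then $a\to t$ is exposed by (E2). Otherwise $z\to t$ is exposed by (E3). Induction along a directed path proves the last assertion. □

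### Paths

**Lemma B.3.** *Let $\mathcal G$ be a directed path $w\to u\to\cdots\to b$ with node set $S$, where possibly $b=u$. Let $\mathcal H$ be a DAG with $\{w,b\}\subseteq V(\mathcal H)\subseteq S$ and no edge between $w$ and $u$. Then $D_{\{w,b\}}(\mathcal G,\mathcal H)\ge\gamma_r$. If the graphs are not crossed, the bound is $1-1/r$.*

**Proof:** Since $\gamma_r\le1-1/r$, a bound of $1-1/r$ settles both claims. By removing terminal nodes, we may assume that every node of $\mathcal H$ is $w$, $b$, or an ancestor of one of them.

Suppose that $\mathcal H$ has an immorality. By Lemma B.2, it has an exposed arrow into $w$ or $b$. The fit of a directed path reproduces the observed one-way margins, so $D_{\{w,b\}}\ge1-1/r$.

From now on $\mathcal H$ has no immorality. Let $Y$ be uniform, let $Z$ be independent of $Y$ with law $\mu$, and let the $e_s$ be errors of size $\delta$. Consider the table
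$$X_s=Y+e_s\quad(s=w,u),\qquad X_s=Y+Z+e_s\quad(s\neq w,u).\tag{B.2}$$
It is invariant under adding one constant to all coordinates. This has two consequences.

- Every fit has the same invariance, and hence uniform one-way margins.
- Under the fit of a directed path, the increments $X_t-X_s$ along the arrows $s\to t$ are independent and have their observed laws.

First take $Z=0$. The fitted law of $X_b-X_w$ is uniform if $w$ and $b$ lie in different components of the graph. For a directed path from $w$ to $b$, it tends to the point mass at 0 as $\delta\to0$. These two laws are at distance $1-1/r$. This settles the case in which $\mathcal H$ does not connect $w$ and $b$.

Otherwise, let $S'$ be the node set of a shortest path between $w$ and $b$ in $\mathcal H$, ignoring directions. This path has no chord and no immorality, so $\mathcal H_{S'}$ is equivalent to a directed path from $w$ to $b$. If $S'\ne S$, then $\mathcal G_{S'}$ does not connect $w$ and $b$. The preceding paragraph and Lemma B.1 (i) again give $1-1/r$.

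It remains to treat $S'=S$. The two graphs are then crossed. Also $u\ne b$, since otherwise $\mathcal H$ would join $w$ and $u$. The path $\mathcal G$ leaves the set $\{w,u\}$ once and never returns. The path equivalent to $\mathcal H$ leaves this set at $w$, returns to it at $u$, and leaves it again. In (B.2), as $\delta\to0$, the two fitted laws of $X_b-X_w$ therefore tend to $\mu$ and $\mu*\check\mu*\mu$. Maximizing over $\mu$ gives $\gamma_r$. □

### Proof of Theorem 3.2

Part (i) follows from (2). We prove (ii) and (iii) together. For (ii), put $\theta=\gamma_r$ and consider all pairs of DAGs. For (iii), put $\theta=1-1/r$ and consider only pairs that are not crossed. Both classes are closed under taking induced subgraphs and equivalent graphs. It suffices to prove:

*If $\mathcal G$ and $\mathcal H$ are $B$-reduced and $D_B(\mathcal G,\mathcal H)<\theta$, then $\mathcal G\sim\mathcal H$.*

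We use induction on $|V(\mathcal G)|+|V(\mathcal H)|$. If $B$ is empty, so are both graphs. Otherwise choose a terminal node $w$ of $\mathcal G$. It lies in $B$.

*Step 1: $w$ is removable from $\mathcal H$.* Take $(B\setminus\{w\})$-cores of both graphs, deleting $w$ first in $\mathcal G$. Since $D_{B\setminus\{w\}}\le D_B<\theta$, these cores are equivalent by induction. In particular, the core of $\mathcal H$ omits $w$. So $\mathcal H$ has a removable node outside $B\setminus\{w\}$. As $\mathcal H$ is $B$-reduced, this node is $w$. Replace $\mathcal H$ by an equivalent DAG in which $w$ is terminal.

*Step 2: $w$ has the same parents in both graphs.* Suppose not. By symmetry, assume that $u$ is a parent of $w$ in $\mathcal G$ but not in $\mathcal H$.

If $u\to w$ is compelled in $\mathcal G$, take a table exposing it. By (a), $X_w$ is independent of its parents in $\mathcal H$, so its fitted law under $\mathcal H$ is the observed one. Hence $D_B\ge1-1/r\ge\theta$, a contradiction.

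If $u\to w$ is not compelled, take $S$ and $b$ from Lemma A.3. The graph $\mathcal H_S$ contains $w$ and $b$ and has no edge between $w$ and $u$. Lemmas B.1 (i) and B.3 give
$$D_B(\mathcal G,\mathcal H)\ge D_{\{w,b\}}(\mathcal G_S,\mathcal H_S)\ge\theta,$$
again a contradiction.

*Step 3: deletion of $w$.* Let $P$ be the common parent set and $B'=(B\setminus\{w\})\cup P$. The graph $\mathcal G_{(w)}$ is $B'$-reduced. For if some $v\notin B'$ were terminal in a DAG equivalent to $\mathcal G_{(w)}$, attaching $w$ with parents $P$ would give a DAG equivalent to $\mathcal G$ in which $v\notin B$ is terminal. The same holds for $\mathcal H_{(w)}$.

By Lemma B.1 (ii) and induction, $\mathcal G_{(w)}\sim\mathcal H_{(w)}$. Attaching $w$ with parents $P$ to both graphs gives $\mathcal G\sim\mathcal H$. □

### Proof of (3)

Put $\nu=\mu*\check\mu*\mu$. Since $(\mu*\check\mu)(0)=\sum_t\mu(t)^2\ge1/r$, we have $\nu\ge\mu/r$. Thus $\gamma_r\le1-1/r$.

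For $r=2$, write $\rho=\mu(0)-\mu(1)$. Then $\|\mu-\nu\|=\frac12|\rho-\rho^3|$, whose maximum is $1/(3\sqrt3)$.

For the lower bound we use the standard fact that a small random set has few additive relations. Let $d_1,\dots,d_k$ be independent and uniform on $\mathbb Z_r$. Let $\mu$ be their empirical distribution and $U$ its support. Then $\nu$ is the law of $d_i-d_j+d_l$ for uniformly chosen indices.

At most a fraction $3/k$ of the triples have a repeated index. For distinct $i,j,l$ and any $m$, the variable $d_i-d_j+d_l-d_m$ is uniform. Hence $\mathbb E\,\nu(U)\le3/k+k/r$. With $k=\lceil\sqrt{3r}\rceil$, this is at most $2\sqrt{3/r}+1/r$, which is at most $4/\sqrt r$ for $r\ge4$. Since $\mu(U)=1$, the bound follows. It is trivial for $r<4$. □

### Proof of the claims in Example 3.4

*Binary variables.* Code the levels as 0 and 1. Let $\sigma_{ij}$ be the observed covariances, and $\rho$ the observed correlation of $X_2$ and $X_3$. Both fits reproduce the one-way margins, so their distance on $B$ is twice the absolute difference of the fitted covariances of $X_1$ and $X_4$. Regression on a binary variable is linear, so these covariances are $\sigma_{12}\sigma_{23}\sigma_{34}/(\sigma_{22}\sigma_{33})$ and $\sigma_{13}\sigma_{23}\sigma_{24}/(\sigma_{22}\sigma_{33})$. The distance is therefore
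$$\frac{2\,|\sigma_{23}|\,|J|}{\sigma_{22}\sigma_{33}},\qquad J=\sigma_{12}\sigma_{34}-\sigma_{13}\sigma_{24}.$$

Let $f$ and $g$ be the conditional means of $X_1$ and $X_4$ given $(X_2,X_3)$. Then $J$ is the determinant of $\mathbb E[(1,f,g)^{\top}(1,X_2,X_3)]$. By the Cauchy–Binet formula,
$$J=\sum_{C}p_C\,\det(1,f,g)_C\,\det(1,x_2,x_3)_C.$$
Here $C$ runs over the sets of three cells of the $(X_2,X_3)$ table, and $p_C$ is the product of their frequencies.

Up to sign, each determinant is twice the area of a triangle in the unit square. The first has modulus at most 1, and the second has modulus exactly 1. So $|J|\le\sum_Cp_C$. The same formula with $(f,g)=(x_2,x_3)$ gives $\sum_Cp_C=\sigma_{22}\sigma_{33}(1-\rho^2)$.

Since $|\sigma_{23}|\le|\rho|/4$, the distance is at most $\frac12|\rho|(1-\rho^2)\le1/(3\sqrt3)$. Theorem 3.2 (ii) gives the reverse inequality for $\Delta_B$.

*Variables with $r$ levels.* Let $p_{ij}$ be the $(X_2,X_3)$ table, with margins $\pi_i$ and $\tau_j$, and put $\kappa_{ij}=p_{ij}/(\pi_i\tau_j)$. Expanding the conditional frequencies in (1) gives
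$$\widehat P^B_{\mathcal G}(x_1,x_4)=\sum_{i,j,i',j'}p_{ij}\,p_{i'j'}\,\kappa_{ij'}\;q(x_1\mid i,j)\,q(x_4\mid i',j').$$
The formula for $\mathcal H$ is the same, with $\kappa_{i'j}$ in place of $\kappa_{ij'}$. So the distance is at most $1-\omega$, where
$$\omega=\sum_{i,j,i',j'}p_{ij}\,p_{i'j'}\min(\kappa_{ij'},\kappa_{i'j}).$$

For $t>0$, let $M_t$ be the $r\times r$ matrix with entries $\sqrt{\pi_i\tau_j}\,\mathbf 1\{\kappa_{ij}>t\}$. Put $m_t=\operatorname{tr}(M_tM_t^{\top})$, so that $\int_0^\infty m_t\,dt=1$. Write the minimum as $\int_0^\infty\mathbf 1\{\kappa_{ij'}>t\}\mathbf 1\{\kappa_{i'j}>t\}\,dt$, and use $p_{ij}\ge t\pi_i\tau_j\mathbf 1\{\kappa_{ij}>t\}$. This gives
$$\omega\ge\int_0^\infty t^2\operatorname{tr}\big[(M_tM_t^{\top})^2\big]\,dt.$$

The trace obeys the two usual lower bounds for counting four-cycles. It is at least $m_t^2/r$, because $M_t$ has at most $r$ singular values. It is at least $m_t^4$, because the largest singular value is at least $\sqrt\pi^{\top}M_t\sqrt\tau=m_t$. For any $T>0$, the Hölder and Cauchy–Schwarz inequalities now give
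$$\int_0^Tm_t\,dt\le\omega^{1/4}\Big(\int_0^Tt^{-2/3}dt\Big)^{3/4}=(27\omega T)^{1/4},\qquad\int_T^\infty m_t\,dt\le\Big(\frac{r\omega}T\Big)^{1/2}.$$
Take $T=\sqrt r/10$. If $\omega\le1/(50\sqrt r)$, the two integrals sum to at most $(27/500)^{1/4}+(1/5)^{1/2}<1$, which is impossible. Hence $\Delta_B\le1-1/(50\sqrt r)$. □

### Proof of Theorem 4.3

All terminal nodes of the core lie in $B$. So the centre of the immorality lies in $B$ or has a descendant there. By Lemma B.2, the core has an exposed arrow into some $b\in B$. For a table exposing this arrow, the fitted law of $X_b$ is at distance at least $1-1/r-2\varepsilon$ from the observed law, which is its law under $F(q)$. Let $\varepsilon\to0$. □
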